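# Unpredictable Control at All Horizons for Bounded-Input Linear Systems of Spectral Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how unpredictable a discrete-time linear system with bounded inputs can be when the attacker chooses the moment of prediction, the horizon $\tau$ and the accuracy $\alpha$. The system has spectral radius one. Its unit-circle poles of highest order $d$ act on $q$ of the $m$ output dimensions. We determine all optimal profiles of the attacker's success probability, up to constant factors that depend on the system. The result covers all horizons beyond a system-dependent constant, with arbitrary $\alpha$ if $q=m$ and with $\alpha\ge\tau^{d-1}$ otherwise. We also prove a zero–one law. For nonincreasing $f$, the success probability at radius $\tau^df(\tau)$ can be driven to zero if $\sum_\tau f(\tau)^{\min(q,2)}/\tau<\infty$. Otherwise an attacker who can wait succeeds with probability arbitrarily close to one. An explicit multiscale amplitude and phase modulation attains the bounds. As an application, the Häggström–Mossel–Hoffman criterion for unpredictable paths on $\mathbb Z$ is extended to $\mathbb Z^m$, where the critical decay is $(\log\tau)^{(m+1)/2}/\tau^m$.

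## 1 Introduction

A mobile agent can be intercepted by anyone who predicts its position well enough. Qu, He, Li and Duan [1] protect a linear system by adding a random input, which they call unpredictable control. They measure its effect by the largest probability that a prediction falls within distance $\alpha$ of the output. Their analysis concerns one-step prediction. They leave open the extension to the whole horizon and the corresponding trade-off with control performance.

This paper treats all horizons simultaneously, for systems of spectral radius one under a hard input bound. The class includes integrator chains, undamped oscillators and consensus networks.

### 1.1 Motivations and Challenges

An interceptor needs time to arrive, and the defender does not know how much. Over $\tau$ steps, independent bounded noise spreads the position of a double integrator over a distance of order $\tau^{3/2}$ at most. The same actuator can reach distances of order $\tau^2$. We ask *how much of the reachable set can be kept uncertain at every horizon at once*, and *which input does so*.

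There are two difficulties. First, the horizons compete. A maneuver that confuses long-range prediction must persist. It then becomes known to the attacker, while still using actuator range that is needed against short-range prediction. Second, a lower bound has to cover every randomized controller, with no assumption of independence, stationarity or linearity.

### 1.2 Key Idea and Contributions

Give a share $\delta_j$ of the actuator to the time scale $2^j$, where $\sum_j\delta_j\le1$. This share permits a random change of size $\delta_j$ in the magnitude of the input. It permits a change of size $\sqrt{\delta_j}$ in its direction. The output uncertainty at horizon $\tau\approx2^j$ is then a box with one side $\tau^d\delta_j$ and $q-1$ sides $\tau^d\sqrt{\delta_j}$. We prove that no controller does better, up to constants.

For bounded inputs and spectral radius one, the contributions are the following.

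- These boxes describe all optimal prediction profiles up to constant factors (Theorems 1 and 2). The bounds match for $\tau\ge\tau_0$, at every radius if $q=m$ and at radii $\alpha\ge\tau^{d-1}$ otherwise.
- A zero–one law identifies the radii that the output can escape (Theorem 3). It depends on the system only through $d$ and through whether $q=1$.
- For $q=m$, the optimal profiles under a hard bound on the tracking error are determined up to constant factors (Theorem 4).
- A necessary and sufficient condition is given for the decay of the predictability profile of a nearest-neighbor path in $\mathbb Z^m$ (Theorem 5).

### 1.3 Related Works

#### 1.3.1 Unpredictable control and evasion

The works [1, 2] optimize a one-step perturbation, and [3] balances prediction error against control cost over several periods. Evasion from a marksman who picks his moment goes back to Isaacs [4]; see also [5, 6]. In those games the lag is fixed and known to the evader.

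#### 1.3.2 Unpredictable paths

The closest results concern nearest-neighbor paths on $\mathbb Z$, that is, a scalar integrator with inputs $\pm1$. Benjamini, Pemantle and Peres [7] introduced the predictability profile and constructed paths less predictable than the simple random walk. For decreasing $f$, Häggström and Mossel [8] achieved the profile $O(1/(\tau f(\tau)))$ whenever $\sum f(\tau)/\tau<\infty$. Hoffman [9] proved that this condition is necessary.

Consider now the profile $O(1/(\tau^mf(\tau)))$ in $\mathbb Z^m$. Applying [8] to each coordinate gives the sufficient condition $\sum f(\tau)^{1/m}/\tau<\infty$. Applying [9] to the sum of the coordinates gives the necessary condition $\sum f(\tau)/\tau<\infty$. We know of no earlier result that closes this gap. The correct exponent turns out to be $2/(m+1)$.

The amplitude part of our input follows the time-varying drift of [8], and the idea of comparing successive scales in the converse is due to [9]. Boxes with sides $\delta$ and $\sqrt\delta$ are familiar from cap coverings and convex hull peeling [10, 11]. The use of tangential steps to remain in a convex set is familiar from curvature games [12, 13].

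### 1.4 Organization

Section 2 sets up the problem, and Section 3 contains the main results and the controller. Section 4 adds tracking and lattice constraints. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

### 2.1 Nominal Control and Prediction Models

A deterministic nominal trajectory known to the attacker has no effect on prediction errors. We therefore work with the deviations from it:
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=0. \tag{1}$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $u\in\mathbb R^p$ is the extra input. Any nominal linear feedback is included in $A$. The following is assumed throughout.

**Assumption 1.** The triple $(A,B,C)$ is controllable and observable, and $A$ has spectral radius one.

The letters $c$ and $K$ denote positive constants that depend only on $(A,B,C)$ and may change from line to line. Dependence on a further parameter is shown by a subscript.

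**Prediction-based Attack Model.** The attacker knows the system and the law of $u$. At time $k$ it has observed $\mathcal Y_k=\sigma(y(0),\dots,y(k))$. Its best success probability at horizon $\tau$ and radius $\alpha$ is
$$Q_k(\tau,\alpha)=\sup_{z\in\mathbb R^m}\mathbb P\big(\|y(k+\tau)-z\|<\alpha\ \big|\ \mathcal Y_k\big).$$
We use regular conditional laws. Since the ball is open, rational $z$ suffice. Define
$$\overline Q(\tau,\alpha)=\sup_k\operatorname{ess\,sup}Q_k(\tau,\alpha),\qquad Q_\infty(\tau,\alpha)=\limsup_{k\to\infty}Q_k(\tau,\alpha).$$
The first quantity is the worst case over all histories, as in [7]. The second is random, and describes what the attacker can approach by waiting along the realized path. Almost surely $Q_\infty\le\overline Q$. We prove lower bounds for $Q_\infty$ and upper bounds for $\overline Q$, so each bound applies to both.

The tower property gives
$$Q_k(\tau+1,\alpha)\le\mathbb E[Q_{k+1}(\tau,\alpha)\mid\mathcal Y_k]. \tag{2}$$
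In particular, $\overline Q$ is nonincreasing in $\tau$.

### 2.2 Unpredictable Control Model

**Definition 1** *(Admissible input).* An admissible input is any random process with $\|u(k)\|\le1$ for all $k$.

This includes the inputs generated by saturated randomized feedback with arbitrary memory.

Let $d$ be the size of the largest Jordan block of $A$ whose eigenvalue has modulus one. Let $\Lambda$ be the set of eigenvalues of modulus one that have a block of size $d$. With $\Pi_\lambda$ denoting the spectral projection, put
$$M_\lambda=\lambda^{-d}C(A-\lambda I)^{d-1}\Pi_\lambda,\qquad M(s)=\sum_{\lambda\in\Lambda}\lambda^sM_\lambda .$$
The matrices $M(s)$ are real and bounded, and $M(s)A=M(s+1)$. The Jordan form gives $\|A^s\|\le K(1+s)^{d-1}$ and
$$CA^{s-1}=\frac{s^{d-1}}{(d-1)!}M(s)+\Delta(s),\qquad\sum_{s=1}^\tau\|\Delta(s)\|\le K\tau^{d-1}. \tag{3}$$

**Definition 2** *(Dominant output space).* Let $W\subset\mathbb R^m$ be the span of the columns of $M(s)$, $s\in\mathbb Z$. Put $q=\dim W$ and $q_*=\min(q,2)$.

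By observability, $C$ annihilates no eigenvector of $A$, so $q\ge1$. By controllability and the identity $M(s)A^iB=M(s+i)B$, the columns of the matrices $M(s)B$ also span $W$.

### 2.3 Problem of Interest

We consider two problems.

$\mathbf P_1$: Which functions of $(\tau,\alpha)$ bound the success probability under a single admissible input?

$\mathbf P_2$: For which radii $\alpha(\tau)$ can that probability be made to vanish as $\tau\to\infty$?

**Definition 3** *(Allocation).* An allocation is a positive sequence $(\delta_j)_{j\ge0}$ with $\sum_j\delta_j\le1$. We write $\delta(\tau)=\delta_{\lfloor\log_2\tau\rfloor}$.

The answers use the function
$$\Psi(a,\delta)=\min\Big\{1,\frac a\delta\Big\}\,\min\Big\{1,\frac a{\sqrt\delta}\Big\}^{q-1},\qquad a,\delta>0 .$$
It is nondecreasing in $a$ and nonincreasing in $\delta$. Multiplying $a$ or dividing $\delta$ by $r\ge1$ increases it by a factor of at most $r^q$.

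## 3 Unpredictable Control Method

### 3.1 Optimal Profiles of $\mathbf P_1$

The first theorem shows that every controller is limited by some allocation.

**Theorem 1.** *Under Assumption 1, let $u$ be any admissible input.*

*(a) Almost surely there is an allocation $\delta$ such that*
$$Q_\infty(\tau,\alpha)\ge c\,\Psi\big(\alpha/\tau^d,\delta(\tau)\big) \tag{4}$$
*for all $\tau\ge1$ and $\alpha>0$, subject to $\alpha\ge\tau^{d-1}$ when $q<m$.*

*(b) For each $\zeta\in(0,1)$, almost surely there is an allocation $\delta$ such that*
$$Q_\infty\big(\tau,\ K_\zeta\,\tau^d\delta(\tau)^{1/q_*}\big)\ge\zeta\qquad\text{for all }\tau\ge1 .$$

*The allocations may depend on $u$ and on the realized path. The constants do not.*

*Proof.* See Appendix A. ∎

The second theorem shows that every allocation can be realized.

**Theorem 2.** *Under Assumption 1, there is $\tau_0$, depending only on the system, with the following property. For every allocation $\delta$, Algorithm 1 generates an admissible input such that*
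$$\overline Q(\tau,\alpha)\le K\,\Psi\big(\alpha/\tau^d,\delta(\tau)\big)\qquad\text{for all }\tau\ge\tau_0,\ \alpha>0. \tag{5}$$
*The bound remains valid if the attacker also observes $u(0),\dots,u(k-1)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The proof of Theorem 1 uses the observations only to form a state estimate with bounded error. It therefore also applies to an attacker with bounded measurement errors, with constants that depend on the error bound.

### 3.2 Critical Radii of $\mathbf P_2$

**Theorem 3.** *Under Assumption 1, let $f$ be positive and nonincreasing.*

*(a) If $\sum_\tau f(\tau)^{q_*}/\tau<\infty$, then some admissible input satisfies $\overline Q(\tau,\tau^df(\tau))\to0$.*

*(b) If the series diverges, then every admissible input satisfies $\limsup_{\tau\to\infty}Q_\infty(\tau,\tau^df(\tau))=1$ almost surely.*

*Proof.* The series converges if and only if $\sum_jf(2^j)^{q_*}$ does. In that case there is an allocation with $f(2^j)^{q_*}/\delta_j\to0$. Since $\Psi(a,\delta)\le a/\delta^{1/q_*}$, Theorem 2 gives (a).

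If the series diverges, then every allocation satisfies $f(2^j)\ge K_\zeta\delta_j^{1/q_*}$ for infinitely many $j$. Apply Theorem 1(b) along a sequence $\zeta\uparrow1$. ∎

**Remark 2.** Part (b) gives an attack. Fix $\zeta<1$ and a minimum horizon $\tau_1$. The attacker waits until $Q_k(\tau,\tau^df(\tau))>\zeta$ for some $\tau\ge\tau_1$, and then predicts at that horizon. The wait is almost surely finite, so the overall success probability is at least $\zeta$.

### 3.3 Calculations of Extra Inputs

The input is a modulated sum of the resonant frequencies. Its amplitudes lie in the real Euclidean space
$$\mathcal A=\{(a_\lambda)_{\lambda\in\Lambda}:\ a_\lambda\in\mathbb C^p,\ a_{\bar\lambda}=\overline{a_\lambda}\},\qquad D=\dim\mathcal A=p|\Lambda| .$$
Fix an orthonormal basis $e_1,\dots,e_D$. For each pair $r=(i,i')$ with $i<i'$, define the circle $g_r(\phi)=e_i\cos\phi+e_{i'}\sin\phi$.

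The algorithm has two parameters, an integer $j_1\ge0$ and $\kappa\in(0,1]$. They depend only on the system and are fixed in Appendix B. A *block* is an integer interval $[l2^j,(l+1)2^j)$ with $l\ge1$ and $j\ge j_1$. Each time instant lies in finitely many blocks.

**Algorithm 1** *(Multiscale amplitude and phase modulation).*

1. Given $\delta$, set $\tilde\delta_j=\frac12\sum_{i\ge j}2^{j-i}\delta_i$. Then $\sum_j\tilde\delta_j\le1$.
2. For each block $I$ of length $2^j$, draw $h_{I,i}$ uniformly from $[-\tilde\delta_j,\tilde\delta_j]$ for each $i\le D$. Draw $\phi_{I,r}$ uniformly from $[-\kappa\tilde\delta_j^{1/2},\kappa\tilde\delta_j^{1/2}]$ for each pair $r$. All draws are independent.
3. At time $s$, form
$$a(s)=\sum_i\Big(\sum_{I\ni s}h_{I,i}\Big)e_i+\sum_rg_r\Big(\sum_{I\ni s}\phi_{I,r}\Big).$$
4. Apply $u(s)=D^{-3}\sum_{\lambda\in\Lambda}\lambda^sa_\lambda(s)$.

We have $\|a(s)\|\le\sqrt D+D(D-1)/2\le D^2$, so $u$ is admissible. The phases can accumulate without saturating the actuator, which is why they may have size $\tilde\delta_j^{1/2}$.

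## 4 Combined with Existing Control Framework

### 4.1 Combined with Constrained Tracking

Algorithm 1 lets the state drift away from its nominal value. For an integer $H\ge\tau_0$, let $\mathcal U_H$ be the set of admissible inputs for which $\|x(k)\|\le H^d$ for all $k$, almost surely. Write $\bar\tau=\min(\tau,H)$.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) For every allocation, some input in $\mathcal U_H$ satisfies (5) for $\tau_0\le\tau\le H$.*

*(b) Suppose $q=m$, and replace $\tau$ by $\bar\tau$ on the right-hand sides of (4) and (5). Then every input in $\mathcal U_H$ almost surely satisfies (4) for some allocation. For every allocation, some input in $\mathcal U_H$ satisfies (5). In particular,*
$$c(\log H)^{\frac{m+1}2}\le\inf_{u\in\mathcal U_H}\ \sup_{\tau\ge\tau_0,\ \alpha>0}\frac{\overline Q(\tau,\alpha)}{(\alpha/\bar\tau^d)^m}\le K(\log H)^{\frac{m+1}2}. \tag{6}$$

*The constants do not depend on $H$.*

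*Proof.* See Appendix C. ∎

**Remark 3.** Suppose a constrained LQR plan leaves an input margin $\bar u$ and a state margin $\bar uH^d$. Adding $\bar u$ times the input of Theorem 4(a) respects both constraints with probability one. The prediction bound then holds with $\alpha/\bar u$ in place of $\alpha$.

### 4.2 Combined with Lattice Motion

For a nearest-neighbor process $S$ on $\mathbb Z^m$ with $S_0=0$, the predictability profile of [7] is
$$\mathrm{PRE}_S(\tau)=\sup\mathbb P(S_{k+\tau}=z\mid S_0,\dots,S_k).$$
The supremum is over $k$, $z$ and all histories of positive probability.

**Theorem 5.** *Let $m\ge1$, and let $f$ be positive and nonincreasing. A nearest-neighbor process on $\mathbb Z^m$ with $\mathrm{PRE}_S(\tau)=O\big(1/(\tau^mf(\tau))\big)$ exists if and only if*
$$\sum_{\tau\ge1}\frac{f(\tau)^{2/(m+1)}}\tau<\infty .$$

*Proof.* See Appendix D. ∎

The case $m=1$ is the result of [8, 9]. In every dimension, the decay $(\log\tau)^b/\tau^m$ is attainable exactly when $b>(m+1)/2$.

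## 5 Examples

Table 1 applies Theorem 3 to several systems. The oscillator has one actuator, and its matrix $A$ is a planar rotation other than $\pm I$. The network consists of $N_a$ planar first-order agents running a convergent consensus protocol, with every agent actuated and observed.

**Table 1.** Exponents $b$ for which the success probability at radius $\tau^d/(\log\tau)^b$ can be driven to zero.

| System and output | $d$ | $q$ | $m$ | Condition |
|---|---|---|---|---|
| Double integrator on a line, position | 2 | 1 | 1 | $b>1$ |
| Planar double integrator, position | 2 | 2 | 2 | $b>1/2$ |
| Oscillator, one state coordinate | 1 | 1 | 1 | $b>1$ |
| Oscillator, full state | 1 | 2 | 2 | $b>1/2$ |
| Consensus network, all positions | 1 | 2 | $2N_a$ | $b>1/2$ |

The planar double integrator is the model simulated in [1]. If its admissible inputs are independent in time, then $y(\tau)$ has variance $O(\tau^3)$. Chebyshev's inequality and a covering argument give $\overline Q\ge c\alpha^2/\tau^3$ for $\alpha\le\tau^{3/2}$. By Theorems 1 and 2, general admissible inputs can achieve
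$$\overline Q(\tau,\alpha)=O\big(\alpha^2(\log\tau)^b/\tau^4\big)\quad\text{uniformly in }\alpha$$
exactly when $b>3/2$.

## 6 Conclusion

For bounded-input systems of spectral radius one, unpredictability across horizons is governed by one summable allocation over time scales. This yields matching bounds, a zero–one law, a trade-off with tracking error, and the sharp criterion for lattice paths in every dimension. We have not determined the best constants, the attacker's waiting time, or the profile at radii below $\tau^{d-1}$ when $q<m$.

## Appendix A. Proof of Theorem 1

We track exponential moments of an averaged input across scales. Their normalized logarithm is bounded, so it can drop only by a summable amount. A small drop will force the output into a thin box.

We repeatedly use the following standard fact [14]. If $Z_t$ are uniformly bounded and $\mathcal Y_\infty$-measurable, and $r$ is fixed, then
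$$\limsup_t\mathbb E[Z_t\mid\mathcal Y_{t-r}]\le\limsup_tZ_t\quad\text{a.s.} \tag{A.1}$$
Indeed, bound $Z_t$ by $\sup_{s\ge T}Z_s$, apply martingale convergence, and let $T\to\infty$. By (2) and (A.1), almost surely $Q_\infty(\tau,\alpha)$ is nonincreasing in $\tau$ for every rational $\alpha$.

**Step 1: An observable input.** Extend all signals by zero to negative times. By observability, $x(k)$ is a fixed linear function of $y(k-n+1),\dots,y(k)$ and $u(k-n+1),\dots,u(k-1)$. Dropping the input terms gives a $\mathcal Y_k$-measurable estimate $\hat x(k)$ with $\|x(k)-\hat x(k)\|\le K$. Hence
$$b(k)=\hat x(k+1)-A\hat x(k)$$
is $\mathcal Y_{k+1}$-measurable, and $\|b(k)\|\le K$.

Let $N=8d$ and $L_j=N^j$. Let $\beta$ be the $d$-fold convolution of $\mathbf 1_{(0,1]}$, the cardinal B-spline. It vanishes outside $(0,d]$, has bounded variation, and equals $s^{d-1}/(d-1)!$ on $(0,1]$. Splitting $(0,N]$ into unit intervals and convolving gives
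$$\frac1N\beta\Big(\frac sN\Big)=\sum_{i=0}^{d(N-1)}w_i\,\beta(s-i). \tag{A.2}$$
Here $w$ is the law of a sum of $d$ independent uniform variables on $\{0,\dots,N-1\}$. In particular, $w_i\le1/N$.

For $t\ge2dL_j$, define
$$V_j(t)=\frac1{L_j}\sum_{s\ge1}\beta(s/L_j)\,M(s)\,b(t-s).$$
This vector lies in $W$, is $\mathcal Y_t$-measurable, and has norm at most a constant $K_0$.

Write $L=L_j$. We have $\hat x(t)=A^L\hat x(t-L)+\sum_{s=1}^LA^{s-1}b(t-s)$. The terms of $V_j(t)$ with $s>L$ are $\mathcal Y_{t-L}$-measurable. Therefore (3) gives a $\mathcal Y_{t-L}$-measurable vector $Y_j(t)$ with
$$\|y(t)-Y_j(t)-L^dV_j(t)\|\le KL^{d-1}. \tag{A.3}$$

**Step 2: Approximate periods.** To compare scales, we need an approximate period of $M(\cdot)$ near each $L_j$.

**Lemma 1.** *The numbers*
$$\eta_j=\min_{\ell\in\mathbb Z}\ \max\Big\{|\ell/L_j-1|,\ \max_{\lambda\in\Lambda}|\lambda^\ell-1|\Big\}$$
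*satisfy $\sum_j\eta_j<\infty$.*

*Proof.* Fix an integer $r\ge1$. Let $i_1<\dots<i_h$ be indices that are congruent modulo $r+1$ and satisfy $\eta_{i_a}>2^{-r}$. Consider the $2^h$ subset sums $\sigma$ of $L_{i_1},\dots,L_{i_h}$.

For two different subsets, let $i_a$ be the largest index at which they differ. Up to sign, the difference of their sums is an integer $\ell$ with
$$|\ell/L_{i_a}-1|\le\sum_{s\ge1}2^{-(r+1)s}\le2^{-r}.$$
Hence $|\lambda^\ell-1|>2^{-r}$ for some $\lambda\in\Lambda$. The $2^h$ points $(\lambda^\sigma)_{\lambda\in\Lambda}$ are thus more than $2^{-r}$ apart in the maximum norm.

The unit circle is covered by $2^{r+3}$ arcs of diameter at most $2^{-r}$, so $h\le|\Lambda|(r+3)$. Summing over residue classes, at most $|\Lambda|(r+1)(r+3)$ indices have $\eta_j>2^{-r}$. Since $\eta_j\le1$, the lemma follows. ∎

Let $\ell_j$ attain the minimum. Choose $j_0\ge1$ such that $\eta_j\le1/2$ for all $j\ge j_0$. For such $j$ and $0\le i\le d(N-1)$,
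$$4d\ell_j\ge2dL_j,\qquad i\ell_j+2dL_j\le2dL_{j+1}. \tag{A.4}$$
By (A.2),
$$V_{j+1}(t)=\sum_i\frac{w_i}{L_j}\sum_s\beta\Big(\frac{s-iL_j}{L_j}\Big)M(s)\,b(t-s).$$
Replacing $iL_j$ by $i\ell_j$ changes this by at most $K\eta_j$, because $\beta$ has bounded variation. Replacing $M(s)$ by $M(s-i\ell_j)$ also changes it by at most $K\eta_j$. Thus, for a constant $K_1$,
$$\Big\|V_{j+1}(t)-\sum_iw_iV_j(t-i\ell_j)\Big\|\le K_1\eta_j. \tag{A.5}$$

**Step 3: Comparison of scales.** For $\theta$ an integer power of two, define
$$G_{j,t}(\theta)=\sup_{\nu\in W,\ \|\nu\|=1}\mathbb E\big[e^{\theta\langle\nu,V_j(t)\rangle}\mid\mathcal Y_{t-2dL_j}\big],\qquad F_j(\theta)=\frac1\theta\log\limsup_{t\to\infty}G_{j,t}(\theta).$$
A countable dense set of $\nu$ suffices. We have $|F_j|\le K_0$, and $F_j$ is nondecreasing in $\theta$ by Jensen's inequality.

**Lemma 2.** *Almost surely, $F_{j+1}(2\theta)\le F_j(\theta)+K_1\eta_j$ for all $j\ge j_0$ and all such $\theta$.*

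*Proof.* Fix $j$, $\theta$ and a rational number $F$. Let $\Omega_t=\{G_{j,t}(\theta)>e^{\theta F}\}$, which belongs to $\mathcal Y_{t-2dL_j}$.

Fix $t\ge2dL_{j+1}$ and a unit vector $\nu\in W$. Put $t_i=t-i\ell_j$ and $\mathcal G=\mathcal Y_{t-2dL_{j+1}}$. Let $X_i=F$ on $\Omega_{t_i}$, and $X_i=\langle\nu,V_j(t_i)\rangle$ elsewhere. Then $X_i$ is $\mathcal Y_{t_i}$-measurable, and Jensen's inequality gives
$$\mathbb E[e^{\rho X_i}\mid\mathcal Y_{t_i-2dL_j}]\le e^{\rho F},\qquad0\le\rho\le\theta .$$
By (A.4), this conditioning field contains $\mathcal G$, and every $X_{i'}$ with $i'\ge i+4d$ is measurable with respect to it.

Take $\rho_i=8d\theta w_i\le\theta$. Successive conditioning within a residue class $\mathcal C$ modulo $4d$ gives
$$\mathbb E\Big[\exp\sum_{i\in\mathcal C}\rho_iX_i\ \Big|\ \mathcal G\Big]\le\exp\Big(F\sum_{i\in\mathcal C}\rho_i\Big).$$
Hölder's inequality over the $4d$ classes yields $\mathbb E[\exp(2\theta\sum_iw_iX_i)\mid\mathcal G]\le e^{2\theta F}$. Together with (A.5), this gives
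$$G_{j+1,t}(2\theta)\le e^{2\theta(F+K_1\eta_j)}+e^{2\theta K_0}\,\mathbb P\Big(\bigcup_i\Omega_{t_i}\ \Big|\ \mathcal G\Big).$$
On the event $\{F_j(\theta)<F\}$, only finitely many $\Omega_t$ occur. By (A.1), the last term tends to zero almost surely on that event. So $F_{j+1}(2\theta)\le F+K_1\eta_j$ there. Letting $F$ range over the rationals proves the lemma. ∎

**Step 4: Choice of the widths.** Fix $\gamma\in(0,1)$ and a path on which Lemma 2 holds. Call $\theta$ *flat at level $j$* if
$$F_j(\theta)-F_j(\theta/2)\le\gamma/\theta .$$
All sufficiently small $\theta$ are flat, because $|F_j|\le K_0$.

Set $\theta_{j_0-1}=1$. For $j\ge j_0$, let $\theta_j$ be the largest power of two that is flat at level $j$ and does not exceed $2\theta_{j-1}$. Put $\varepsilon_j=1/\theta_j$ and $\psi_j=F_j(2\theta_{j-1})$. Lemma 2 gives $\psi_{j+1}\le F_j(\theta_j)+K_1\eta_j$.

If $\theta_j=2\theta_{j-1}$, then $\varepsilon_j=\varepsilon_{j-1}/2$ and $\psi_j=F_j(\theta_j)$. Otherwise $2\theta_j\le2\theta_{j-1}$ and $2\theta_j$ is not flat, so
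$$\psi_j\ge F_j(2\theta_j)>F_j(\theta_j)+\gamma\varepsilon_j/2 .$$
In both cases,
$$\varepsilon_j\le\frac{\varepsilon_{j-1}}2+\frac2\gamma\big(\psi_j-\psi_{j+1}+K_1\eta_j\big).$$
Sum this over a finite range of $j$, and use Lemma 1 and $|\psi_j|\le K_0$. Since also $\varepsilon_j\ge\varepsilon_{j-1}/2$, we obtain
$$\sum_{j\ge j_0}\varepsilon_j\le K/\gamma,\qquad\varepsilon_j\ge2^{-j}\ge1/L_j. \tag{A.6}$$

**Step 5: Flatness forces concentration.** Fix $j\ge j_0$. Write $\theta=\theta_j$, $\varepsilon=\varepsilon_j$ and $F=F_j(\theta)$, which are numbers on our fixed path. Let $V$ be a random vector whose law is the conditional law of $V_j(t)$ given $\mathcal Y_{t-2dL_j}$, evaluated on that path.

By flatness and the definition of $F_j$, for infinitely many $t$ there is a unit vector $\nu\in W$ such that
$$\mathbb Ee^{\theta\langle\nu,V\rangle/2}\ge e^{\theta F/2-\gamma},\qquad\mathbb Ee^{\theta\langle\nu',V\rangle}\le e^{\theta F+\gamma}\quad\text{for all unit }\nu'\in W .$$
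For such $t$, the variable $Z=e^{\theta(\langle\nu,V\rangle-F)/2}$ satisfies
$$\mathbb E(Z-1)^2\le e^\gamma-2e^{-\gamma}+1\le4\gamma .$$
Outside an event of probability at most $16\gamma$, we therefore have $|Z-1|\le1/2$. This implies $|\langle\nu,V\rangle-F|\le2\varepsilon$.

Complete $\nu$ to an orthonormal basis $\nu,\nu_2,\dots,\nu_q$ of $W$. Apply Markov's inequality in each of the $2(q-1)$ directions $\nu'=(\nu\pm\sqrt\varepsilon\,\nu_i)/\sqrt{1+\varepsilon}$. Each bound $\langle\nu',V\rangle\le F+\varepsilon\log(1/\gamma)$ fails with probability at most $3\gamma$. When all these bounds hold,
$$\sqrt\varepsilon\,|\langle\nu_i,V\rangle|\le\sqrt{1+\varepsilon}\,\big(F+\varepsilon\log(1/\gamma)\big)-F+2\varepsilon\le K_\gamma\varepsilon .$$
Here we used $|F|\le K_0$ and $\varepsilon\le K/\gamma$.

Now use (A.3) and (A.6), with $L=L_j$. For infinitely many $t$, the conditional law of $y(t)-Y_j(t)$ given $\mathcal Y_{t-2dL}$ assigns mass at least $1-(6q+10)\gamma$ to a box with

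- one side of length $K_\gamma L^d\varepsilon_j$,
- $q-1$ sides of length $K_\gamma L^d\sqrt{\varepsilon_j}$,
- $m-q$ sides of length $KL^{d-1}$.

**Step 6: From boxes to predictions.** Let $\alpha$ be rational. Since $Y_j(t)$ is $\mathcal Y_{t-L}$-measurable, the same conditional law gives every open ball of radius $\alpha$ mass at most $\mathbb E[Q_{t-L}(L,\alpha)\mid\mathcal Y_{t-2dL}]$. By (A.1), the upper limit of this bound is at most $Q_\infty(L,\alpha)$. These statements hold almost surely for all $j$ and all rational $\alpha$ at once. Hence, if a box of the above dimensions can be covered by $\mathcal N$ such balls, then
$$Q_\infty(\tau,\alpha)\ge Q_\infty(L_j,\alpha)\ge\frac{1-(6q+10)\gamma}{\mathcal N},\qquad\tau\le L_j. \tag{A.7}$$

For $i\ge0$, let $j(i)$ be the least $j\ge j_0$ with $L_j\ge2^{i+1}$. If $2^i\le\tau<2^{i+1}$, then $\tau\le L_{j(i)}\le K\tau$. Each $j$ equals $j(i)$ for at most $K$ values of $i$. By (A.6), $\delta_i=\varepsilon_{j(i)}/K_\gamma$ is an allocation for a suitable $K_\gamma$.

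For (a), take $\gamma=1/(12q+20)$. The last $m-q$ sides, if there are any, are at most $K\alpha$. So we may take $\mathcal N\le K/\Psi(\alpha/\tau^d,\delta(\tau))$, and (A.7) gives (4) for rational $\alpha$. Monotonicity in $\alpha$ and continuity of $\Psi$ extend it to all radii in the stated range.

For (b), take $\gamma=(1-\zeta)/(6q+10)$. By (A.6), every side of the box is at most $K_\gamma\tau^d\delta(\tau)^{1/q_*}$. One ball of comparable rational radius contains it, so (A.7) applies with $\mathcal N=1$. ∎

## Appendix B. Proof of Theorem 2

Fix $k$ and $\tau$, and put $t=k+\tau$. Let $\Pi_W$ be the orthogonal projection onto $W$. It suffices to bound the concentration of
$$\Pi_Wy(t)=\sum_{s<t}T_sa(s),\qquad T_sa=D^{-3}\,\Pi_WCA^{t-1-s}B\sum_{\lambda\in\Lambda}\lambda^sa_\lambda .$$

**Step 1: The response to one block.** Define $R_t:\mathcal A\to W$ by
$$R_ta=D^{-3}\sum_\lambda\lambda^tM_\lambda Ba_\lambda .$$
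Its values are real, and they lie in $W$ because each $M_\lambda$ is a complex linear combination of the matrices $M(s)$. Taking $a_\lambda=\lambda^sv$ with $v\in\mathbb R^p$ gives $R_0a=D^{-3}M(s)Bv$. So $R_0$ maps onto $W$. Moreover, $R_t=R_0U_t$ for an orthogonal map $U_t$ of $\mathcal A$.

For a block $I\subset[k,k+\tau/2]$, put
$$\sigma_I=\sum_{s\in I}\frac{(t-s)^{d-1}}{(d-1)!}\ge c|I|\tau^{d-1}.$$
Insert (3) into $\sum_{s\in I}T_s$. The terms in which the two frequencies agree sum to $\sigma_IR_t$. For $\lambda'\ne\lambda$, the sequence $(\lambda'/\lambda)^s$ has bounded partial sums, so summation by parts bounds the cross terms by $K\tau^{d-1}$. The terms containing $\Delta$ obey the same bound. Hence, for a constant $K_2$,
$$\Big\|\frac1{\sigma_I}\sum_{s\in I}T_s-R_t\Big\|\le\frac{K_2}{|I|},\qquad\frac{\|T_s\|}{\sigma_I}\le\frac{K_2}{|I|}\quad(s\in I). \tag{B.1}$$

**Step 2: The phases supply $q-1$ directions.**

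**Lemma 3.** *There is $c_0>0$ with the following property. For every $t$ and all angles $(\chi_r)$, there are an index $i$ and distinct pairs $r_2,\dots,r_q$ such that the map $\Gamma:\mathbb R^q\to W$ with columns*
$$R_te_i,\quad R_tg_{r_2}'(\chi_{r_2}),\quad\dots,\quad R_tg_{r_q}'(\chi_{r_q})$$
*has smallest singular value at least $c_0$.*

*Proof.* Every two-dimensional subspace of $\mathcal A$ projects onto some coordinate plane, since a basis matrix has a nonzero $2\times2$ minor. It cannot be orthogonal to the unit vector $g_r'(\chi_r)$ in that plane. Thus the vectors $g_r'(\chi_r)$ span a subspace of codimension at most one.

Let $U$ be orthogonal. The images of these vectors under the surjection $R_0U$ include $q-1$ independent ones. Some $R_0Ue_i$ completes them to a basis of $W$. So the smallest singular value, maximized over the finitely many choices, is a positive continuous function of $U$ and the angles. Its domain is compact, and the lemma follows. ∎

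Now fix $j_1$ and $\kappa$ so that
$$\sqrt q\,K_2\big(2^{-j_1}+(1+D^2)\kappa\big)\le c_0/2,$$
and put $\tau_0=2^{j_1+2}$.

**Step 3: One good block is enough.** For a block $I$ and $s\in I$, let $\psi_{I,r}(s)$ be the sum of $\phi_{I',r}$ over the blocks $I'$ with $s\in I'\subsetneq I$. Call $I$ *good* if
$$\frac1{|I|}\sum_{s\in I}\sum_r|\psi_{I,r}(s)|\le D^2\kappa ,$$
and *bad* otherwise. This depends only on the variables of blocks strictly inside $I$. By independence, $\mathbb E\psi_{I,r}(s)^2\le\kappa^2$. There are at most $D^2/2$ pairs, so Markov's inequality shows that $I$ is bad with probability at most $1/2$. Blocks of length $2^{j_1}$ are always good.

**Lemma 4.** *Let $I\subset[k,k+\tau/2]$ be a block of length $2^j$. Fix the variables of all other blocks at values for which $I$ is good. Then, for every $z\in W$,*
$$\mathbb P(\|\Pi_Wy(t)-z\|<\alpha)\le K\,\Psi(\alpha/\sigma_I,\tilde\delta_j).$$

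*Proof.* Apply Lemma 3 with $\chi_r=\sum_{I'\supsetneq I}\phi_{I',r}$. Fix also all variables of $I$ except
$$\xi=(h_{I,i},\phi_{I,r_2},\dots,\phi_{I,r_q}).$$
Regard $\Phi(\xi)=\Pi_Wy(t)/\sigma_I$ as a function on the box where $\xi$ is uniformly distributed. Its partial derivatives are
$$\frac1{\sigma_I}\sum_{s\in I}T_se_i\qquad\text{and}\qquad\frac1{\sigma_I}\sum_{s\in I}T_s\,g_r'\big(\chi_r+\phi_{I,r}+\psi_{I,r}(s)\big).$$
The maps $g_r'$ are 1-Lipschitz, $|\phi_{I,r}|\le\kappa$, and $I$ is good. By (B.1), each derivative differs from the corresponding column of $\Gamma$ by at most $K_2(2^{-j_1}+(1+D^2)\kappa)$.

The Jacobian of $\Phi$ is therefore within $c_0/2$ of $\Gamma$ in operator norm. Integrating along segments gives $\|\Phi(\xi)-\Phi(\xi')\|\ge(c_0/2)\|\xi-\xi'\|$. So the event in question confines each coordinate of $\xi$ to an interval of length at most $4\alpha/(c_0\sigma_I)$.

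The coordinates are independent and uniform. One has a range of length $2\tilde\delta_j$, and the other $q-1$ have ranges of length $2\kappa\tilde\delta_j^{1/2}$. Multiplying the probabilities proves the lemma. ∎

**Step 4: Finding a good block.** Let $\tau\ge\tau_0$ and $j=\lfloor\log_2\tau\rfloor-2$. The first block $J$ of length $2^j$ that starts after $k$ lies in $[k,k+\tau/2]$. Fix the variables of all blocks not contained in $J$. They determine $u(0),\dots,u(k-1)$, and hence everything the attacker has observed.

For $0\le i\le j-j_1$, let *generation $i$* consist of the $2^i$ blocks of length $2^{j-i}$ in $J$. For such a block $I$, we have $\sigma_I\ge c2^{-i}\tau^d$. Also $\tilde\delta_{j-i}\ge2^{-i-3}\delta(\tau)$. The bound in Lemma 4 is thus at most $K4^{qi}\,\Psi(\alpha/\tau^d,\delta(\tau))$.

For $I$ in generation $i\ge1$, let $\mathcal E_I$ be the event that $I$ is good and that all blocks of generation $i-1$ not containing $I$ are bad. Let $\mathcal E_J$ be the event that $J$ is good. These events cover the sample space, because some generation is the first to contain a good block.

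The event $\mathcal E_I$ does not involve the variables of $I$ itself, so Lemma 4 applies on it. Disjoint blocks are bad independently, so $\mathbb P(\mathcal E_I)\le2^{1-2^{i-1}}$ for $i\ge1$. A union bound gives, for every $z\in W$,
$$\mathbb P(\|\Pi_Wy(t)-z\|<\alpha)\le K\,\Psi\big(\alpha/\tau^d,\delta(\tau)\big)\Big(1+\sum_{i\ge1}2^i\,4^{qi}\,2^{1-2^{i-1}}\Big).$$
The series converges, and the bound holds for all values of the fixed variables. Averaging over them, conditionally on the attacker's observations, proves (5). ∎

## Appendix C. Proof of Theorem 4

(a) Let $v$ be the input of Theorem 2, extended by zero to negative times, and let $y_v$ be its output. Write $\det(I-zA^H)=\sum_{i=0}^n\omega_iz^i$. Then $\omega_0=1$, and $\sum_i|\omega_i|\le2^n$ by Assumption 1. Define
$$u(k)=c_1\sum_{i=0}^n\omega_i\,v(k-iH).$$
The resulting state is
$$x(k)=c_1\sum_{s\ge0}\Big(\sum_{i:\ iH\le s}\omega_iA^{s-iH}\Big)B\,v(k-1-s).$$
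For $s\ge nH$, the inner sum vanishes by the Cayley–Hamilton theorem for $A^H$. For $s<nH$, its norm is at most $KH^{d-1}$. Hence $u\in\mathcal U_H$ for a small $c_1>0$ independent of $H$.

If $\tau\le H$, then both $y(k+\tau)-c_1y_v(k+\tau)$ and the attacker's observations are determined by $v(0),\dots,v(k-1)$. Theorem 2 at radius $\alpha/c_1$ gives the claim.

(b) The upper bound for $\tau>H$ follows from (a) and (2).

For the lower bound, take the allocation from Theorem 1(a) and average it with the unit mass at index $\lfloor\log_2H\rfloor$. Then (4) still holds with a smaller constant, and $\delta(H)\ge1/2$. The output always lies in a fixed ball of radius $KH^d$. Covering this ball gives, for $\tau>H$,
$$Q_k(\tau,\alpha)\ge c\min\{1,\alpha/H^d\}^m\ge c\,2^{-m}\,\Psi\big(\alpha/H^d,\delta(H)\big).$$

It remains to prove (6). When $q=m$, we have $\Psi(a,\delta)\le a^m\delta^{-(m+1)/2}$, with equality for small $a$. For the upper bound, divide half of the allocation equally among the indices $j\le\log_2H$. For the lower bound, every allocation has an index $j$ with $\tau_0\le2^j\le H$ and $\delta_j\le K/\log H$. Apply (4) with $\tau=2^j$ and small $\alpha$. ∎

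## Appendix D. Proof of Theorem 5

Take $A=B=C=I_m$, so that $d=1$ and $q=m$. The series in the theorem converges if and only if $\sum_jf(2^j)^{2/(m+1)}$ does.

*Necessity.* The steps of $S$ form an admissible input, and $\mathrm{PRE}_S(\tau)=\overline Q(\tau,1/2)$. Take an allocation from Theorem 1(a), and set $\delta_j'=\delta_j+2^{-j}$. Then
$$\mathrm{PRE}_S(2^j)\ge c\,\Psi(2^{-j-1},\delta_j')=c\,2^{-(j+1)m}(\delta_j')^{-(m+1)/2}.$$
The assumed decay gives $f(2^j)^{2/(m+1)}=O(\delta_j')$, which is summable.

*Sufficiency.* Let $\delta_j$ be proportional to $f(2^j)^{2/(m+1)}$, and let $u$ be the input of Theorem 2. Given the whole process $u$, choose the steps of $S$ independently. Let $S_{k+1}-S_k$ be plus or minus the $i$-th unit vector with probability $(2\pm u_i(k))/(4m)$. Then $Z=S_{k+\tau}-S_k$ has conditional mean
$$\mu=\frac{y(k+\tau)-y(k)}{2m}.$$

For $\tau\ge2$, we claim that
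$$\mathbb P(Z=z\mid u,S_0,\dots,S_k)\le K\tau^{-m/2}e^{-c\|z-\mu\|^2/\tau}. \tag{D.1}$$
Split the steps into two groups of nearly equal size. If $Z=z$, then the sum of one group deviates from its mean by at least $\|z-\mu\|/2$. By Hoeffding's inequality, this has probability at most $Ke^{-c\|z-\mu\|^2/\tau}$.

Given that sum, the other sum must take one prescribed value. Each step law is a mixture that gives weight $1/2$ to a simple random walk step. Condition on the binomial number of such steps and on the remaining steps. The standard bound on point probabilities of the simple random walk then gives the factor $K\tau^{-m/2}$. This proves (D.1).

Let $\mathcal H_k$ be generated by $u(0),\dots,u(k-1)$ and $S_0,\dots,S_k$. Given the past inputs, the past steps are independent of the future inputs. So for $\tau\ge\tau_0$ and $r\ge1$, Theorem 2 gives
$$\mathbb P\big(\|\mu-z\|<r\sqrt\tau\ \big|\ \mathcal H_k\big)\le Kr^m\tau^{-m/2}\delta(\tau)^{-(m+1)/2}.$$
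Sum (D.1) over the shells $(r-1)\sqrt\tau\le\|\mu-z\|<r\sqrt\tau$. This yields
$$\mathrm{PRE}_S(\tau)\le K\tau^{-m}\delta(\tau)^{-(m+1)/2}\sum_{r\ge1}r^me^{-c(r-1)^2}=O\Big(\frac1{\tau^mf(\tau)}\Big),$$
where the last step uses that $f$ is nonincreasing. ∎
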